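# Approximation thresholds for chance-constrained probability measure optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a chance constraint, a randomly drawn decision can cost less on average than every fixed decision. Existing comparisons of the two concern their exact optima, which are intractable in general. How do they compare when the decision must be computed in polynomial time? We answer this question exactly, assuming P ≠ NP, for covering programs and for convex programs with a strictly safe fallback. We first give a polynomial-time algorithm that returns a two-point probability measure. We then prove that its guarantee cannot be improved, and we determine the corresponding threshold for deterministic decisions. For covering programs at risk level $\alpha$ whose robust design costs at most $D$ times the optimum, the best possible ratio is $D$ for deterministic decisions and $\min\{1+\ln D,(1-\alpha)D\}$ for probabilistic ones. With $n$ variables, $N$ scenarios and no bound on $D$, probabilistic decisions achieve the ratio $1+\ln\min\{n,N\}$. Under the Exponential Time Hypothesis, the order $\log N$ is optimal, while deterministic decisions must lose a power of $N$. All lower bounds hold on instances whose two optimal values coincide. Randomization can therefore improve the attainable guarantee exponentially even when it does not improve the optimum.

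## 1 Introduction

Chance constraints let a designer accept a small probability of failure in exchange for a lower cost than a robust design would have. Realizing this saving is difficult. Even linear programs with a random right-hand side and finitely many scenarios are NP-hard (Luedtke, Ahmed, & Nemhauser, 2010). Practical methods therefore rely on conservative convex approximations (Nemirovski & Shapiro, 2006), scenario programs (Calafiore & Campi, 2005), or nonconvex sample approximations (Luedtke & Ahmed, 2008).

These methods produce a *deterministic decision*. When a decision is applied repeatedly, one may instead use a *probabilistic decision*, which is a probability measure on the decision space. Mixed strategies of this kind arise in chance-constrained control (Ono et al., 2016; Schmid et al., 2023). Shen, Wang, Wu, Ito, and Imura (2023) studied the general problem under the name *chance-constrained probability measure optimization* (CCPMO). They showed that two support points suffice, and asked when the two optimal values agree and how CCPMO can be solved. Their method requires the solution of a nonconvex program and has no polynomial-time guarantee.

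Polynomial-time guarantees for deterministic decisions mainly concern covering programs, and they are of two kinds. (a) If the risk may be inflated by a factor $\sigma>1$, scaling the solution of a convex relaxation gives the cost ratio $\sigma/(\sigma-1)$ (Swamy, 2008; Xie & Ahmed, 2020). (b) Without inflation, the ratio $\lfloor\alpha N\rfloor+1$ is available for $N$ equiprobable scenarios (Ahmed & Xie, 2018; Jiang & Xie, 2022). Xie and Ahmed (2020) also ruled out constant guarantees when only one of cost and risk is relaxed. To our knowledge, no lower bound matching (a) has been published. For constrained Markov decision processes, randomized policies are known to be easier to optimize than deterministic ones, because the randomized problem is a linear program of polynomial size (Feinberg, 2000). Here both problems are hard, and the question is by how much they differ.

Our arguments draw on several earlier ideas. The first relaxation below is the usual hinge, or big-$M$, relaxation. Rounding at a random threshold is due to Goemans in prize-collecting network design (see Williamson & Shmoys, 2011, Section 5.7). Our reductions test labels with biased random sets, as in Dinur and Safra (2005), and follow the principle of turning a gap instance into a hardness result (Raghavendra, 2008). One step resembles the fortification of Moshkovitz (2014).

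This paper determines the exact polynomial-time thresholds of CCPMO and of its deterministic counterpart on two broad classes (Section 2). The contributions are: (a) an algorithm that attains both thresholds (Section 3.1); (b) a logarithmic approximation of every covering CCPMO with no risk inflation (Section 3.2); (c) matching lower bounds, which include the optimality of $\sigma/(\sigma-1)$ and imply that deciding whether randomization lowers the optimum is intractable (Section 4.1); (d) a logarithmic-versus-polynomial separation in the number of scenarios (Section 4.2).

## 2 Problem Formulation

Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex, and let the cost $J$ be linear. The uncertainty $\xi$ takes the values $\xi^{(1)},\dots,\xi^{(N)}$ with probabilities $p_j>0$. Other distributions are discussed in Remarks 2 and 3. The constraint function $h(\cdot,\xi)$ is convex and continuous, and a joint constraint is represented by the maximum of its components. A decision $x$ *satisfies* scenario $j$ if $h(x,\xi^{(j)})\le0$. Its *risk* is
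$$\mathbb V(x):=\Pr\{h(x,\xi)>0\}.$$

### 2.1 Deterministic and probabilistic decision-making

For $\alpha\in(0,1)$, the two problems are
$$J^*_\alpha:=\min\{J(x):x\in\mathcal X,\ \mathbb V(x)\le\alpha\},\tag{$Q_\alpha$}$$
$$\mathcal J^*_\alpha:=\inf\Big\{\int J\,d\mu:\mu\in M(\mathcal X),\ \int\mathbb V\,d\mu\le\alpha\Big\},\tag{$P_\alpha$}$$
where $M(\mathcal X)$ is the set of Borel probability measures on $\mathcal X$. We call the two integrals the cost and the risk of $\mu$. Both problems are assumed feasible. Clearly $\mathcal J^*_\alpha\le J^*_\alpha$. The *robust design* is a cheapest decision that satisfies every scenario. Its cost is $J^*_0$, with $J^*_0=\infty$ if no such decision exists.

**Definition 1 (covering programs).** Let $1<D\le\infty$. An instance belongs to $\mathsf C(D)$ if

- $\mathcal X$ is a cone and $J>0$ on $\mathcal X\setminus\{0\}$;
- $h=1-g$, where $g(\cdot,\xi)$ is nonnegative, concave and positively homogeneous;
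- $J^*_0\le D\,\mathcal J^*_\alpha$, which is no restriction when $D=\infty$.

This class contains the constraints $T(\xi)x\ge b(\xi)$ with $x\ge0$, $T(\xi)\ge0$ and $0\ne b(\xi)\ge0$. It also contains reserve and actuator sizing problems, in which $g(x,\xi)$ is the largest multiple of the demand $\xi$ that the capacities $x$ can serve.

**Definition 2 (programs with a fallback).** Let $\kappa>0$. An instance belongs to $\mathsf F(\kappa)$ if $\mathcal X$ is compact, $h\le\kappa$ everywhere, and it comes with a point $x_0\in\mathcal X$ such that $h(x_0,\xi)\le-1$ for all $\xi$. We assume $J(x_0)>\mathcal J^*_\alpha$, since otherwise $x_0$ is optimal.

After rescaling $h$, every convex problem on a compact set with a strictly safe decision has this form. We measure performance by the *normalized cost*
$$\hat J(x):=\frac{J(x)}{\mathcal J^*_\alpha}\ \text{ in }\mathsf C(D),\qquad \hat J(x):=\frac{J(x)-\mathcal J^*_\alpha}{J(x_0)-\mathcal J^*_\alpha}\ \text{ in }\mathsf F(\kappa).\tag{1}$$
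The first is the usual approximation ratio. The second is the fraction of the possible saving over $x_0$ that is lost.

**Example 1.** Capacity can be bought at unit price on $n>1/(1-\alpha)$ resources, and the surviving capacity must be at least one. With probability $\beta=\alpha n/(n-1)$, only one resource survives, chosen uniformly. Otherwise all survive. The expected surviving capacity is $(1-\alpha)J(x)$, so Markov's inequality gives $\mathcal J^*_\alpha\ge1$. One unit on a single resource has risk $\alpha$. Hence $J^*_\alpha=\mathcal J^*_\alpha=1$.

The even split $\bar x=(1/n,\dots,1/n)$ has the same cost and the same expected shortfall, but its risk is $\beta>\alpha$. Its cheapest feasible multiple is $n\bar x$, of cost $n$. Playing $n\bar x$ with probability $1/n$ and $\bar x$ otherwise is also feasible, and costs only $2-1/n$.

**Remark 1.** In Example 1, randomization does not improve the optimum. It lowers the cost of repairing a solution of the convex relaxation. Section 4 shows that the optimum can be hidden so well that no efficient method does better than such a repair.

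### 2.2 Approximation thresholds

An instance is *polyhedral* if its data are rational and $\mathcal X$ and the epigraphs of the functions $h(\cdot,\xi^{(j)})$ are given by linear inequalities, possibly with auxiliary variables. Fix a risk inflation $\sigma\ge1$, where $\sigma=1$ means exact feasibility.

**Definition 3.** An algorithm *achieves $\rho$ with probabilistic decisions* on a class if, for every polyhedral instance of the class, it returns in polynomial time a finitely supported measure with risk at most $\sigma\alpha$ and expected normalized cost at most $\rho$. It achieves $\rho$ *with deterministic decisions* if this measure is always a point mass.

Both thresholds are determined by one function $\phi$ on $[0,\infty)$, the cost of repairing a relative shortfall $\theta$:
$$\begin{aligned}\mathsf C(D):&\quad \bar s:=1-\frac1D,&\phi(\theta)&:=\frac1{1-\min\{\theta,\bar s\}},\\ \mathsf F(\kappa):&\quad\bar s:=1,&\phi(\theta)&:=\frac{\kappa\min\{\theta,1\}}{1+\kappa\min\{\theta,1\}}.\end{aligned}\tag{2}$$

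**Assumption 1.** The parameters $\alpha,\sigma,\kappa,D$ are fixed, and the first three are rational. Moreover, $\alpha<\min\{1/\sigma,\bar s\}$ and $\phi(1/\sigma)<\infty$.

The first inequality excludes only trivial cases. If $\sigma\alpha\ge1$, there is no constraint. In $\mathsf C(D)$, mixing the robust design with $0$ gives $\mathcal J^*_\alpha\le(1-\alpha)J^*_0$, so $\alpha\le\bar s$ always holds, and equality makes this mixture optimal. The second inequality excludes only $\sigma=1$, $D=\infty$, which is treated in Sections 3.2 and 4.2.

Put $\Phi(a):=\int_0^a\phi(\theta)\,d\theta$ and define
$$\rho_{\rm det}:=\phi(1/\sigma),\qquad \rho_{\rm prob}:=(1-\sigma\alpha)\inf_{a\ge1/\sigma}\frac{\Phi(a)}{a-\alpha}.\tag{3}$$
Taking $a=1/\sigma$ gives
$$\rho_{\rm prob}\le\bar\rho:=\sigma\,\Phi(1/\sigma)<\rho_{\rm det}.\tag{4}$$
For $a\ge1/\sigma$ we have $\Phi(a)\ge\Phi(1/\sigma)+\rho_{\rm det}(a-1/\sigma)$. It follows that $\rho_{\rm prob}=\bar\rho$ whenever $\sigma\alpha\le1-\bar\rho/\rho_{\rm det}$. At small risk levels, randomization thus replaces the maximum of $\phi$ on $[0,1/\sigma]$ by its mean.

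| Class | $\rho_{\rm det}$ | $\bar\rho$ |
|---|---|---|
| $\mathsf C(D)$, $\sigma=1$ | $D$ | $1+\ln D$ |
| $\mathsf C(\infty)$, $\sigma>1$ | $\dfrac{\sigma}{\sigma-1}$ | $\sigma\ln\dfrac{\sigma}{\sigma-1}$ |
| $\mathsf F(\kappa)$, $\sigma\ge1$ | $\dfrac{\kappa}{\sigma+\kappa}$ | $1-\dfrac\sigma\kappa\ln\Big(1+\dfrac\kappa\sigma\Big)$ |

In the first row, the quotient in (3) is monotone in $a$. Hence $\rho_{\rm prob}=\min\{1+\ln D,(1-\alpha)D\}$ at every admissible risk level.

## 3 Polynomial-time approximation of CCPMO

In this section, we show that both values in (3) are achieved. We then remove the dependence on $D$.

### 3.1 Convex relaxation and proposed algorithm

Let $h_{\max}=1$ in $\mathsf C(D)$ and $h_{\max}=\kappa$ in $\mathsf F(\kappa)$. The *shortfall* $\ell(x,\xi):=\max\{h(x,\xi),0\}/h_{\max}$ is convex in $x$ and lies in $[0,1]$. Consider
$$\min\{J(x):x\in\mathcal X,\ \mathbb E\,\ell(x,\xi)\le\alpha\}.\tag{5}$$

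**Proposition 1.** Problem (5) has an optimal solution $\bar x$, and $J(\bar x)\le\mathcal J^*_\alpha$.

*Proof.* Either $\mathcal X$ is compact, or $J$ dominates a positive multiple of the norm on $\mathcal X$. In both cases $J$ has compact sublevel sets, and every measure $\mu$ of finite cost has a barycenter $x_\mu\in\mathcal X$ of the same cost. If $\mu$ is feasible, Jensen's inequality gives
$$\mathbb E\,\ell(x_\mu,\xi)\le\int\mathbb E\,\ell(x,\xi)\,d\mu\le\int\mathbb V\,d\mu\le\alpha.$$
So $x_\mu$ lies in the feasible set of (5), which is closed. ∎

**Algorithm 1.**

1. Solve (5). Number the scenarios so that $s_j:=\ell(\bar x,\xi^{(j)})$ is nondecreasing.
2. For $i=0,\dots,N$, compute a cheapest decision $x^{(i)}$ that satisfies scenarios $1,\dots,i$, if one exists.
3. *Deterministic output:* return the cheapest $x^{(i)}$ with risk at most $\sigma\alpha$.
4. *Probabilistic output:* minimize the cost over measures on the points $x^{(i)}$ with risk at most $\sigma\alpha$, and return a basic optimal solution of this linear program.

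On a polyhedral instance, the algorithm solves $N+3$ linear programs. The last has two constraints besides nonnegativity, so the returned measure has at most two support points.

**Theorem 1.** Under Assumption 1, Algorithm 1 achieves $\rho_{\rm det}$ with deterministic decisions and $\rho_{\rm prob}$ with probabilistic decisions, on both $\mathsf C(D)$ and $\mathsf F(\kappa)$.

*Proof.* For $\theta\ge0$ with $\phi(\theta)<\infty$, let $x_\theta:=x^{(i)}$, where $i$ is the number of scenarios with $s_j\le\theta$. We claim that $x_\theta$ exists and that
$$\hat J(x_\theta)\le\phi(\theta),\qquad \mathbb V(x_\theta)\le\sum_{j:\,s_j>\theta}p_j.\tag{6}$$
It suffices to exhibit a decision of normalized cost at most $\phi(\theta)$ that satisfies these $i$ scenarios.

In $\mathsf C(D)$, use the robust design if $\theta\ge\bar s$. Otherwise use $\bar x/(1-\theta)$, noting that $s_j\le\theta$ implies $g(\bar x,\xi^{(j)})\ge1-\theta$. In $\mathsf F(\kappa)$, use $(1-\phi(\theta))\bar x+\phi(\theta)x_0$. By convexity, its constraint value in these scenarios is at most
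$$(1-\phi(\theta))\,\kappa\min\{\theta,1\}-\phi(\theta)=0.$$
The cost bounds follow from Definition 1 and Proposition 1. This proves (6).

Since $\sum_jp_js_j\le\alpha$, Markov's inequality gives $\mathbb V(x_{1/\sigma})\le\sigma\alpha$. This proves the deterministic statement.

Next fix $a\ge1/\sigma$ with $\Phi(a)<\infty$, and draw $\theta$ uniformly from $[0,a]$. By (6), the law of $x_\theta$ has risk at most $\sum_jp_js_j/a\le\alpha/a$ and normalized cost at most $\Phi(a)/a$. Use this law with probability
$$\omega:=\frac{1-\sigma\alpha}{1-\alpha/a}\in(0,1],$$
and use $x^{(0)}$ otherwise. The constraint then holds with probability at least $1-\sigma\alpha$. The point $x^{(0)}$ minimizes $J$ on $\mathcal X$, so $\hat J(x^{(0)})\le0$. The normalized cost is therefore at most $(1-\sigma\alpha)\Phi(a)/(a-\alpha)$. Each such measure is a candidate in Step 4, and taking the infimum over $a$ completes the proof. ∎

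### 3.2 A logarithmic ratio for every covering program

The robust design may be very expensive, or may not exist. A stronger relaxation avoids it.

**Theorem 2.** For every polyhedral instance of $\mathsf C(\infty)$, one can compute in polynomial time a measure on at most two points with risk at most $\alpha$ and cost at most
$$\big(1+\ln\min\{n,N\}\big)\,\mathcal J^*_\alpha.$$

The proof is given in Appendix A. It groups decisions by the most expensive scenario they satisfy. Within each group, Helly's theorem shows that $\min\{n,N\}$ can take the role of $D$.

**Remark 2.** The bound $1+\ln n$ does not deteriorate as samples are added. Suppose that the scenarios are sampled from an arbitrary distribution and that the empirical and true risks differ by at most $\gamma<\alpha/2$, uniformly in $x$. The same is then true of every measure. Applied at level $\alpha-\gamma$, Theorem 2 gives true risk at most $\alpha$ and cost at most $(1+\ln n)\mathcal J^*_{\alpha-2\gamma}$. For linear constraints, the uniform bound holds with high probability once $N$ is polynomial in $n$, the number of rows and $1/\gamma$ (Vapnik & Chervonenkis, 1971).

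## 4 Optimality of the approximation guarantees

### 4.1 Exact thresholds

The following theorem is our main result.

**Theorem 3.** Suppose that Assumption 1 holds and P ≠ NP. On each of $\mathsf C(D)$ and $\mathsf F(\kappa)$:

(a) no algorithm achieves any $\rho<\rho_{\rm det}$ with deterministic decisions;

(b) no algorithm achieves any $\rho<\rho_{\rm prob}$ with probabilistic decisions.

Both statements remain true if the guarantee is required only for instances with equiprobable scenarios and $J^*_\alpha=\mathcal J^*_\alpha$. In $\mathsf C(D)$, one may further require $\mathcal X=\mathbb R^n_+$ and a constraint $Tx\ge\xi$, with $T$ a fixed binary matrix and $\xi$ a binary vector. In $\mathsf F(\kappa)$, one may require a single random linear inequality.

Appendix B contains the preparations and Appendix C the proof. The idea is to hide the optimum of Example 1. The resources become the labels of a Label Cover instance, and each label fails with a random probability $S$ of mean $\alpha$. A perfect labeling gives an optimal decision of risk $\alpha$. If no good labeling exists, every decision is spread over many labels, and a decision of cost $t$ has risk at least about $\Pr\{\phi(S)>t\}$. A two-valued $S$ then gives (a). For (b), we choose $S$ so that this risk is bounded below by an affine function of $t$, a bound that survives mixing.

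Together, Theorems 1 and 3 identify (3) as the exact thresholds. For $\sigma=1$, the value $\rho_{\rm det}$ is already achieved by the robust design. Thus no efficient method for feasible deterministic decisions has a better worst-case guarantee than ignoring the risk allowance altogether.

Theorem 3 also bears on the question of when the two optimal values agree.

**Corollary 1.** Fix a rational $\alpha\in(0,1)$ and $K>1$. Unless P = NP, no polynomial-time test distinguishes covering programs with $J^*_\alpha=\mathcal J^*_\alpha$ from those with $J^*_\alpha\ge K\mathcal J^*_\alpha$.

The proof is given in Appendix D.

**Remark 3.** The covering gaps are not caused by atoms of the distribution. Subtract from each coordinate of $\xi$ an independent variable with a continuous density supported in $[0,\varepsilon]$. Whenever $x$ satisfies the perturbed constraint, $x/(1-\varepsilon)$ satisfies the original one. Every optimal value therefore changes by a factor in $[1-\varepsilon,1]$.

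### 4.2 Dependence on the number of scenarios

For $\sigma=1$ and $D=\infty$, Theorem 3 applied with large finite $D$ excludes every constant ratio. To quantify this, we use the Exponential Time Hypothesis (ETH). It implies that 3SAT formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, & Zane, 2001).

**Theorem 4.** Assume ETH. There is an absolute constant $c>0$ such that, for every rational $\alpha\in(0,1)$ and $\sigma=1$, no algorithm on $\mathsf C(\infty)$ achieves $N^c$ with deterministic decisions or $c\ln N$ with probabilistic decisions. This remains true under the restrictions listed in Theorem 3.

The proof is given in Appendix E. By Theorems 2 and 4, the best ratio for probabilistic decisions, as a function of $N$, is $\Theta(\log N)$. Deterministic decisions lose a power of $N$.

## 5 Numerical Example

### 5.1 Model

All values in this section are computed in closed form. Consider Example 1 with $n=16$ and a different failure law. The survivors form a uniformly random subset of size $16,8,4,2$ or $1$, with probabilities $0.85,0.01,0.02,0.04$ and $0.08$. Each resource fails with probability $0.13$. For $\alpha=0.13$, we have $J^*_\alpha=\mathcal J^*_\alpha=1$ and $J^*_0=16$.

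### 5.2 Results and discussion

The even splits of cost $t=1,2,4,8,16$ have risks $0.15,0.14,0.12,0.08,0$. The cheapest feasible one costs $4$. Mixing $t=1$ and $t=16$ with weights $13/15$ and $2/15$ is feasible and costs $3$. No mixture of even splits does better, because an even split of cost $t$ has risk at least $0.01(16-t)$. This is the affine bound behind Theorem 3(b).

The next table evaluates (3) at $\alpha=0.01$.

| Class | $\sigma$ | $\rho_{\rm det}$ | $\rho_{\rm prob}$ |
|---|---|---|---|
| $\mathsf C(100)$ | 1 | 100 | 5.61 |
| $\mathsf C(\infty)$ | 1.01 | 101 | 4.66 |
| $\mathsf C(\infty)$ | 1.1 | 11 | 2.64 |
| $\mathsf C(\infty)$ | 2 | 2 | 1.39 |
| $\mathsf F(9)$ | 1 | 0.900 | 0.744 |

In the last row, an efficient method can secure 10% of the possible saving with deterministic decisions and about 25.6% with probabilistic ones.

## 6 Conclusions and Future Work

We determined the exact polynomial-time thresholds of deterministic and probabilistic decision-making for covering programs and for convex programs with a fallback. The probabilistic threshold is always strictly better, and two support points attain it. For covering programs, the improvement is exponential. It persists when $J^*_\alpha=\mathcal J^*_\alpha$, so equality of the optimal values does not make CCPMO unnecessary.

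These are worst-case results, and cost and risk are averaged over the draw of the decision. We have not determined the best constant in front of $\ln N$, or whether the order $\log n$ in Theorem 2 is necessary. Guarantees for nonconvex constraints, such as obstacle avoidance, are also left for future work.

## Appendix A. Proof of Theorem 2

Write $g_j:=g(\cdot,\xi^{(j)})$ and $d:=\min\{n,N\}$. Let $b_j>0$ be the least cost of satisfying scenario $j$ alone. Omit the scenarios that no decision satisfies, without renormalizing the $p_j$, and number the others so that $b_1\le b_2\le\cdots$.

**Step 1: Robust decisions for initial segments.** We claim that some $\tilde x^i$ satisfies scenarios $1,\dots,i$ at cost at most $d\,b_i$. Consider the convex sets
$$\{x\in\mathcal X:J(x)=d\,b_i,\ g_j(x)\ge1\},\qquad j\le i.$$
Each $g_j$ is nonnegative and superadditive. Hence any subfamily of at most $d$ sets has a common point: add the corresponding single-scenario minimizers and scale the sum up to cost $d\,b_i$. This proves the claim for $i\le d$. If $i>d$, then $d=n$. The sets lie in an affine space of dimension $n-1$, so Helly's theorem gives a point common to all of them. Such a point can be found by linear programming.

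**Step 2: Relaxation.** Consider the linear program in $x^i\in\mathcal X$, $w_i\ge0$ and $z_{ij}\ge0$ for $j\le i$:
$$\begin{aligned}\min\ &\sum_iJ(x^i)\\ \text{s.t. }&\sum_iw_i\le1,\qquad \sum_i\sum_{j\le i}p_jz_{ij}\ge1-\alpha,\\ &J(x^i)\ge b_iw_i,\qquad z_{ij}\le\min\{w_i,g_j(x^i)\}.\end{aligned}\tag{A.1}$$
Let $\mu$ be feasible for $(P_\alpha)$ with finite cost. Let $\mathcal X_i$ be the set of decisions whose highest-numbered satisfied scenario is $i$, and put
$$w_i=\mu(\mathcal X_i),\qquad x^i=\int_{\mathcal X_i}x\,d\mu,\qquad z_{ij}=\mu(\mathcal X_i\cap\{g_j\ge1\}).$$
We have $J\ge b_i$ on $\mathcal X_i$. Concavity and homogeneity give $g_j(x^i)\ge\int_{\mathcal X_i}g_j\,d\mu\ge z_{ij}$. The double sum in (A.1) is the probability that the constraint holds under $\mu$. So this point is feasible, and its objective is at most the cost of $\mu$. The value of (A.1) is therefore at most $\mathcal J^*_\alpha$.

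**Step 3: Rounding.** Take an optimal solution of (A.1). Select $i$ with probability $w_i$, and play $0$ with the remaining probability. Given $i$, draw $\tau$ uniformly from $(0,1]$. If $\tau\le1/d$, play $\tilde x^i$. Otherwise play $x^i/(w_i\tau')$, where $\tau'$ is the least element of $\{z_{ij}/w_i:j\le i\}\cup\{1\}$ that is at least $\tau$.

Scenario $j\le i$ is satisfied whenever $\tau\le z_{ij}/w_i$. Hence the risk is at most $\alpha$. The cost is at most
$$\sum_{i:\,w_i>0}\Big(w_ib_i+J(x^i)\int_{1/d}^1\frac{d\tau}\tau\Big)\le(1+\ln d)\sum_iJ(x^i).$$
This measure is supported on an explicit list of $O(N^2)$ rational points. Step 4 of Algorithm 1, applied to that list with $\sigma=1$, returns a feasible measure on at most two points with no greater cost. ∎

## Appendix B. Preparation for Proof of Theorem 3

### B.1 Label Cover

A Label Cover instance $G$ consists of a biregular bipartite graph $(L,R,E)$, alphabets $\Sigma_L,\Sigma_R$, and a map $\pi_e:\Sigma_L\to\Sigma_R$ for each edge $e=(v_e,u_e)$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $v_e$ to the label of $u_e$. The value $\operatorname{val}(G)$ is the largest fraction of edges satisfied by one labeling.

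**Theorem 5** (Moshkovitz & Raz, 2010, Theorem 11; see also Rubinstein, 2016, Theorem 2.2). Let $\epsilon>0$, possibly depending on $m$. A 3SAT formula of size $m$ can be reduced to a Label Cover instance with
$$|E|\le m^{1+o(1)}\operatorname{poly}(1/\epsilon),\qquad \log|\Sigma_L|\le\operatorname{poly}(1/\epsilon),\qquad|\Sigma_R|\le\operatorname{poly}(1/\epsilon),$$
in time polynomial in $m$, the graph size and the alphabet sizes. The value is $1$ if the formula is satisfiable and at most $\epsilon$ otherwise.

### B.2 The scenarios

Call a random variable $S$ *admissible* if it takes finitely many dyadic rational values in $[0,\bar s]$ with rational probabilities, $\phi(S)<\infty$, and $\mathbb ES=\alpha$. Let $q\ge|\Sigma_R|$ be a power of two such that $qS$ is always an integer. Let $q'$ be a common denominator of the probabilities.

Identify $\Sigma_R$ with a subset of the field $\mathbb F_q$, and fix an ordering of $\mathbb F_q$. Draw independently $S$, a uniform vertex $u\in R$, and uniform $a_0,a_1\in\mathbb F_q$. The set of *failed labels* is
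$$A:=\{b\in\Sigma_R: a_0+a_1b\text{ is among the first }qS\text{ elements of }\mathbb F_q\}.$$
Given $S$, the events $\{b\in A\}$ are pairwise independent and have probability $S$. A scenario is a pair $(u,A)$. Listed with repetitions, there are $N=|R|q^2q'$ equiprobable scenarios.

Write $\mathbb E_{e|u}$ for the average over the edges at $u$. By biregularity, a uniform $u$ followed by a uniform edge at $u$ gives a uniform edge, whose left endpoint is uniform in $L$.

**Lemma 1.** Suppose $\operatorname{val}(G)\le\eta^2$. For any probability distributions $\psi_v$ on $\Sigma_L$, $v\in L$, the random variable
$$Y:=\mathbb E_{e|u}\,\psi_{v_e}(\pi_e^{-1}(A))$$
satisfies $\mathbb E|Y-S|\le\eta/2$.

*Proof.* Define a distribution on $\Sigma_R$ by $\bar\psi_u(b):=\mathbb E_{e|u}\,\psi_{v_e}(\pi_e^{-1}(b))$, so that $Y=\bar\psi_u(A)$. Pairwise independence gives
$$\mathbb E[(Y-S)^2\mid u,S]=S(1-S)\sum_b\bar\psi_u(b)^2.$$
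Label each $v\in L$ according to $\psi_v$ and each $u\in R$ according to $\bar\psi_u$, independently. The expected fraction of satisfied edges is $\mathbb E_u\sum_b\bar\psi_u(b)^2$, so this quantity is at most $\eta^2$. Hence $\mathbb E(Y-S)^2\le\eta^2/4$. ∎

### B.3 The reduction

Put $M:=\max\phi(S)$ for the class $\mathsf C(D)$ and $M:=\max\{1,\kappa\}$ for $\mathsf F(\kappa)$. For a rational $\delta\in(0,1)$, put
$$\eta:=\frac{\delta^2}{3M^2},\qquad k:=\lceil\eta^{-2}\rceil.\tag{B.1}$$

**Proposition 2.** Let $S$ be admissible. For either class, one can construct from $G$ a polyhedral instance of that class, of the form stated in Theorem 3, with $J\ge0$ and the scenarios above. The time is polynomial in $|E|$, $q$, $q'$, $k$ and $(|L||\Sigma_L|)^k$. Moreover:

(i) if $\operatorname{val}(G)=1$, then $J^*_\alpha=\mathcal J^*_\alpha$ and $\hat J=J$;

(ii) if $\operatorname{val}(G)\le\eta^2$, then every decision satisfies
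$$\mathbb V\ge\Pr\{\phi(S)>J+\delta\}-\delta.\tag{B.2}$$

*Proof for $\mathsf F(\kappa)$.* The variables are $t\in[0,1]$ and $x_{v,\lambda}\ge0$ for $v\in L$, $\lambda\in\Sigma_L$, subject to $\sum_\lambda x_{v,\lambda}=1-t$ for every $v$. Put $J:=t$ and
$$h:=\kappa\,\mathbb E_{e|u}\sum_{\lambda:\,\pi_e(\lambda)\in A}x_{v_e,\lambda}-t.$$
Then $h\le\kappa$. The fallback is $t=1$, $x=0$, where $h=-1$. It is not optimal, because every decision with $t=\kappa/(1+\kappa)$ satisfies all scenarios.

If $G$ has a perfect labeling, take $t=0$ and let $x$ be the indicator of the left labels. This decision fails exactly when the label of $u$ lies in $A$, which has probability $\alpha$. Hence $J^*_\alpha=\mathcal J^*_\alpha=0$, and (i) follows.

For (ii), write $x_{v,\lambda}=(1-t)\psi_v(\lambda)$ with probability distributions $\psi_v$. The decision fails exactly when $\kappa(1-t)Y>t$, that is, when $\phi(Y)>t$. The function $\phi$ is $\kappa$-Lipschitz. By Lemma 1 and Markov's inequality,
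$$\Pr\{|\phi(Y)-\phi(S)|>\delta\}\le\frac{\kappa\eta}{2\delta}\le\delta.$$
This proves (B.2).

*Proof for $\mathsf C(D)$.* Equality constraints are no longer available. To stop a decision from favoring particular vertices, we sell capacity only to blocks of $k$ vertices.

**Step 1: Construction.** The variables are $y\ge0$ and $x_{w,\lambda}\ge0$ for $w\in L^k$, $\lambda\in\Sigma_L^k$. Put
$$t_w:=\sum_\lambda x_{w,\lambda},\qquad t:=|L|^{-k}\sum_wt_w,\qquad J:=My+t.$$
Scenario $(u,A)$ requires
$$y+\sum_{\lambda:\,\pi_e(\lambda_i)\notin A}x_{w,\lambda}\ge1\tag{B.3}$$
for every edge $e$ at $u$ and every pair $(w,i)$ with $w_i=v_e$. Thus $g$ is the minimum of these left-hand sides. Stacking the rows of all scenarios gives a fixed binary matrix, and the right-hand side is the binary vector that marks the rows of the realized scenario.

**Step 2: Membership in the class.** Bound $g$ by the average of the left-hand side of (B.3) over the edges $e$ at $u$ and the blocks $w$ with $w_1=v_e$, taking $i=1$. Over the random scenario, the block is uniform in $L^k$, and $A$ is independent of $(u,e,w)$. Therefore
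$$1-\mathbb V\le\mathbb Eg\le y+(1-\alpha)t\le(1-\alpha)J,$$
where the last step uses $1-\alpha=\mathbb E(1-S)\ge1/M$. It follows that $\mathcal J^*_\alpha\ge1$. The decision $y=1$, $x=0$ satisfies all scenarios at cost $M\le D$. So the instance belongs to $\mathsf C(D)$.

**Step 3: Proof of (i).** Given a perfect labeling, set $y=0$. Set $x_{w,\lambda}=1$ if $\lambda$ lists the labels of $w$, and $x_{w,\lambda}=0$ otherwise. This decision costs $1$ and fails exactly when the label of $u$ lies in $A$. Hence $J^*_\alpha=\mathcal J^*_\alpha=1$.

**Step 4: Few vertices receive excess capacity.** Fix any decision. Let $\underline t_v$ be the least value of $t_w$ over the blocks containing $v$. Call $v$ *heavy* if $\underline t_v>(1+\eta)t$. We claim that at most a fraction $\eta$ of $L$ is heavy.

This is clear if $t=0$. Otherwise, suppose the fraction is larger. By (B.1),
$$(1-\eta)^k\le\frac1{1+k\eta}\le\frac\eta{1+\eta},$$
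so a uniform block contains a heavy vertex with probability at least $1/(1+\eta)$. Each such block has $t_w>(1+\eta)t$. The average of $t_w$ would then exceed $t$, a contradiction.

**Step 5: Proof of (ii).** We may assume $J\le M$, since otherwise (B.2) is trivial. For each $v$, choose $(w,i)$ with $w_i=v$ and $t_w=\underline t_v$. Define a probability distribution $\psi_v$ by
$$\sum_{\lambda:\,\lambda_i=a}x_{w,\lambda}=\underline t_v\,\psi_v(a),\qquad a\in\Sigma_L,$$
choosing it arbitrarily if $\underline t_v=0$. If the decision satisfies $(u,A)$, then (B.3) gives, for each edge $e$ at $u$,
$$1\le y+(1+\eta)t\,\big(1-\psi_{v_e}(\pi_e^{-1}(A))\big)+\mathbf 1\{v_e\text{ is heavy}\}.$$
Let $f_u$ be the fraction of edges at $u$ with a heavy endpoint. Averaging over $e$ and using $M(1-S)\ge1$, we obtain
$$1\le y+(1+\eta)t(1-Y)+f_u\le(1-S)J+W,$$
where $W:=\eta t+t|Y-S|+f_u$. Dividing by $1-S$ shows that satisfying the scenario implies $\phi(S)\le J+MW$.

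By Lemma 1, Step 4 and $t\le M$, we have $\mathbb EW\le3M\eta$. Hence $\Pr\{MW>\delta\}\le3M^2\eta/\delta=\delta$, which proves (B.2). ∎

### B.4 A least favorable distribution

**Lemma 2.** Under Assumption 1, there are $B,\Lambda>0$ with $\Lambda-\sigma\alpha/B\ge\rho_{\rm prob}$ such that, for every $\delta>0$, some admissible $S$ satisfies
$$\Pr\{\phi(S)>t\}\ge B(\Lambda-t-\delta)-\delta\qquad\text{for all }t\ge0.\tag{B.4}$$

*Proof.* Put $s_0:=\min\{1/\sigma,\bar s\}>\alpha$. Wherever $\phi(s)$ is finite, put $H(s):=s\phi(s)-\Phi(s)$. We choose $s\in[s_0,\bar s]$ and $B$ as follows, and set $\Lambda:=\phi(s)$.

*Case 1: $H(s_0)\ge\alpha\phi(s_0)$.* Take $s=s_0$ and $B=\alpha/H(s)$. Since $H(s_0)=\int_0^{1/\sigma}(\Lambda-\phi)$, we get $\Lambda-\sigma\alpha/B=\sigma\Phi(1/\sigma)$. This is the value of the expression in (3) at $a=1/\sigma$.

*Case 2: Case 1 fails, and $H(s)=\alpha\phi(s)<\infty$ for some $s\in(s_0,\bar s]$.* Take this $s$ and $B=1/\Lambda$. Then $s>1/\sigma$ and $\Phi(s)=(s-\alpha)\Lambda$. So $\Lambda-\sigma\alpha/B=(1-\sigma\alpha)\Lambda$ is the value at $a=s$.

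*Case 3: Cases 1 and 2 fail.* By continuity, $H<\alpha\phi$ on $[s_0,\bar s]$ wherever $\phi$ is finite. This cannot happen for $D=\infty$, where $H(s)/\phi(s)\to1$ as $s\to1$. So $\phi(\bar s)<\infty$. Take $s=\bar s$ and $B=1/\Lambda$. Then $\Lambda-\sigma\alpha/B=(1-\sigma\alpha)\Lambda$ is the limit as $a\to\infty$.

In every case, $\Lambda-\sigma\alpha/B\ge\rho_{\rm prob}$ and $B\Lambda\le1$. Define a random variable $S_0\in[0,s]$ by
$$\Pr\{S_0>\theta\}=B(\Lambda-\phi(\theta)),\qquad0\le\theta\le s.$$
Its mean is $BH(s)$, which equals $\alpha$ in Cases 1 and 2. In Case 3 the mean is smaller, and we raise it to $\alpha$ by mixing with a point mass at $s>\alpha$. This can only increase the tail probabilities. Therefore
$$\Pr\{\phi(S_0)>t\}\ge B(\Lambda-t)\qquad\text{for all }t\ge0.\tag{B.5}$$
Indeed, the left side is $1$ for $t<\phi(0)$, and the right side is negative for $t>\Lambda$. The remaining values of $t$ have the form $\phi(\theta)$ with $\theta\in[0,s]$, where $\phi$ is strictly increasing.

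Finally, round $S_0$ down to a dyadic grid and approximate its probabilities by rationals. Restore the mean $\alpha$ by mixing in a point mass at $0$ or at a fixed dyadic point of $(\alpha,s]$. The required weight is rational and tends to zero as the approximation is refined. Since $\phi$ is uniformly continuous on $[0,s]$, we obtain an admissible $S$ that can be coupled with $S_0$ so that $\Pr\{\phi(S)<\phi(S_0)-\delta\}\le\delta$. Now (B.5) gives (B.4). ∎

## Appendix C. Proof of Theorem 3

We may assume that $\rho$ is rational. In each part, we choose an admissible $S$ and a rational $\delta\in(0,1)$ that do not depend on the 3SAT formula. We then apply Theorem 5 with $\epsilon=\eta^2$, followed by Proposition 2. The alphabet sizes and $k,q,q'$ are bounded by constants, so the reduction takes polynomial time.

If the formula is satisfiable, Proposition 2(i) shows that the instance has $J^*_\alpha=\mathcal J^*_\alpha$, and that an algorithm achieving $\rho$ returns an output with risk at most $\sigma\alpha$ and cost at most $\rho$. These two conditions can be checked in polynomial time. It therefore suffices to show that no such output exists when the formula is unsatisfiable.

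**(a)** Choose a dyadic $s$ with $\alpha<s<\min\{1/\sigma,\bar s\}$ and $\phi(s)>\rho$. Let $S=s$ with probability $\alpha/s$, and $S=0$ otherwise. Choose
$$\delta<\min\{\phi(s)-\rho,\ \alpha/s-\sigma\alpha\}.$$
By (B.2), every decision of cost at most $\rho$ has risk at least $\alpha/s-\delta>\sigma\alpha$.

**(b)** Take $B$ and $\Lambda$ from Lemma 2. Choose $\delta$ with $2\delta(1+1/B)<\rho_{\rm prob}-\rho$, and take the corresponding $S$. By (B.2) and (B.4), every decision satisfies
$$\mathbb V\ge B(\Lambda-J-2\delta)-2\delta.$$
Integrating against any measure $\mu$ of risk at most $\sigma\alpha$ gives
$$\int J\,d\mu\ge\Lambda-\frac{\sigma\alpha}B-2\delta\Big(1+\frac1B\Big)>\rho.$$

In either case, an algorithm achieving $\rho$ would decide 3SAT in polynomial time. ∎

## Appendix D. Proof of Corollary 1

Choose an integer $r\ge1$ such that $D:=2^r$ exceeds both $1/(1-\alpha)$ and $\rho:=K(1+r)$. Use the reduction of Theorem 3(a) for $\mathsf C(D)$ with $\sigma=1$ and this $\rho$. Every instance it produces belongs to $\mathsf C(D)$. So Algorithm 1 returns a feasible measure of cost at most $(1+r)\mathcal J^*_\alpha$.

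If this cost exceeds $1+r$, then $\mathcal J^*_\alpha>1$ and the formula is unsatisfiable. Otherwise $\mathcal J^*_\alpha\le1+r$. In that case, a satisfiable formula gives $J^*_\alpha=\mathcal J^*_\alpha$, and an unsatisfiable one gives $J^*_\alpha>\rho\ge K\mathcal J^*_\alpha$. The test would therefore decide 3SAT. ∎

## Appendix E. Proof of Theorem 4

Let $\Lambda:=2^r$ with $r$ large, and let $\delta:=\alpha/\Lambda$. We apply Theorem 5 with $\epsilon=\eta^2$ and Proposition 2 for $\mathsf C(\infty)$, using two explicit distributions. Both have $M=\Lambda$. A satisfiable formula gives $J^*_\alpha=\mathcal J^*_\alpha=1$.

**Step 1: Deterministic gap.** Let $S=1-1/\Lambda$ with probability $\alpha\Lambda/(\Lambda-1)$, and $S=0$ otherwise. For an unsatisfiable formula, (B.2) shows that a decision with $J+\delta<\Lambda$ has risk at least
$$\alpha+\frac\alpha{\Lambda-1}-\delta>\alpha.$$
Hence $J^*_\alpha\ge\Lambda-1$.

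**Step 2: Probabilistic gap.** Put $B:=\alpha/(\Lambda-1-r/2)$. For large $r$, we have $\delta\le B\le1/\Lambda$. Let $S=1-2^{-i}$ with probability $B2^{i-1}$ for $i=1,\dots,r$, and $S=0$ otherwise. Then $\mathbb ES=B(\Lambda-1-r/2)=\alpha$. For $2^{i-1}\le t<2^i$,
$$\Pr\{\phi(S)>t\}=B(\Lambda-2^{i-1})\ge B(\Lambda-t).$$
The same lower bound holds for $0\le t<1$ and for $t\ge\Lambda$. For an unsatisfiable formula, integrating (B.2) therefore gives
$$\mathcal J^*_\alpha\ge\Lambda-\delta-\frac{\alpha+\delta}B\ge\frac r2-1.$$

**Step 3: Size of the instances.** The numbers $1/\eta$, $k$, $q$, $q'$ and $\log|\Sigma_L|$ are bounded by fixed powers of $\Lambda$. Hence there is an absolute constant $C$ such that, for $\Lambda$ sufficiently large in terms of $\alpha$,
$$N\le m^{1+o(1)}\Lambda^C,$$
and the construction takes time $\exp(O(\Lambda^C\log m))$. Let $\Lambda$ be the largest power of two not exceeding $m^{1/(2C)}$. For large $m$, we then have $N\le m^2$. The construction, followed by any algorithm that is polynomial in the instance size, takes time $\exp(O(\sqrt m\log m))$.

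Take $c:=1/(8C)$. For large $m$,
$$N^c\le m^{1/(4C)}<\Lambda-1,\qquad c\ln N\le\frac{\ln m}{4C}<\frac{\log_2m}{4C}-\frac32\le\frac r2-1.$$
Either algorithm in the statement would thus distinguish satisfiable from unsatisfiable formulas in time $\exp(O(\sqrt m\log m))$, contradicting ETH. ∎
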